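\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Err}{\mathcal E}
\numberwithin{equation}{section}

\title{Sharp Markovianization Rates for Controlled Hawkes Jump-Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bielecki, Mastrolia and Yan approximate a controlled Hawkes jump-diffusion by a Markov system built on $K$ exponential filters, and prove convergence without a rate as the $L^1$ kernel error $\delta_K$ tends to zero. We obtain a rate under their hypotheses, and the rate $O(\delta_K)$ when jump sizes are bounded. We then show that the same Markov state is much more accurate if it is read nonlinearly. For bounded jump sizes and baseline, the errors in the state, the intensity and the value are at most a polynomial in $K$ times $\delta_KP_K$, where $P_K\le Ce^{-\kappa K}$ is the probability that a dominating Hawkes process has at least $K$ events. Convergence is therefore exponential for every integrable kernel, with no smoothness or subcriticality condition, whereas exponential mixtures can converge arbitrarily slowly. The same bound holds for the optimality gap of filter-based feedback policies, including neural networks, run in the original non-Markovian system. Up to polynomial factors, the bound cannot be improved in the worst case by any real-analytic filter of the same dimension.
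\end{abstract}

\section{Introduction}

A defender who faces clustered cyber incidents should act on the whole record of past attacks, since each of them may still raise the risk of the next. A learning algorithm, however, needs an input of fixed size. The Hawkes CT-DDPG method of Bielecki, Mastrolia and Yan \cite{BMY} keeps $K$ exponentially discounted counts for each type of incident and learns a policy from these counts and the current state. This raises two questions. How well can a Markov model on this state reproduce the true dynamics? How much does a defender lose by seeing nothing else? We answer both, up to polynomial factors in $K$, in the worst case over kernels with a given envelope.

\subsection{Hawkes processes: approximation, stability, and control}

A Hawkes process \cite{Hawkes} has an intensity of the form $\mu+\int_{(0,t)}\Phi(t-s)\dd N_s$. If $\Phi$ is a sum of exponential or Erlang functions, finitely many auxiliary variables make it Markov \cite{DLO}. A general kernel is usually replaced by such a sum, as is also done for Volterra equations \cite{AE}. The two processes are then compared through the Poisson embedding of Br\'emaud and Massouli\'e \cite{BM}.

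Khabou and Talbi \cite[Theorems 2.4 and 4.1]{KT} carried this out for controlled jump-diffusions. Their bound is linear in the $L^1$ kernel error, for the state and for Lipschitz costs. It requires a bounded subcritical kernel, bounded baseline and jump coefficients, and either a bounded jump rate or jump coefficients that do not depend on the state. Their model includes marks and nonlinear rate functions, which we do not treat. The main theorem of \cite[Theorem 3.10]{BMY} allows an unbounded intensity together with state-dependent jumps, and lets the current action enter the kernel. It gives convergence uniformly over controls, but no rate. It also applies one open-loop control to both systems, so it does not bound the loss of a policy that only observes the filters.

Three other works are close to ours. In a market-making model, Acero, Plank and Zhang \cite[Lemma 1]{APZ} bound the change in the objective, uniformly over policies, by the square root of the $L^2$ kernel error. Chen, Fang and Yu \cite{CFY} approximate Hawkes intensities by recurrent networks, at rates that depend on the smoothness of the kernel. Li, Wang and Xi \cite{LWX} construct near-optimal sampled feedback for an exponential kernel and uncontrolled arrivals. They stop a coupling at the first unmatched arrival, and they transfer a feedback rule between two systems by coupling the closed loops. We use both devices.

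\subsection{Decoding the filters: the big picture}

Our first step concerns the scheme of \cite{BMY} itself. The original and approximating paths are identical until one of them accepts an event that the other rejects, and this happens with probability $O(\delta_K)$. Restarting the moment estimates at that time gives errors of order $\delta_K$ when jump sizes are bounded, even for costs that are only measurable.

The second step goes beyond kernel approximation. If events occurred at times $T_1,\dots,T_n$, the filters are the power sums
\[
Z^k_t=v_1^k+\dots+v_n^k,\qquad v_i=e^{-\beta(t-T_i)},\qquad k=1,\dots,K.
\]
By Newton's identities they reveal whether $n<K$, and in that case they determine every $T_i$. This algebraic fact is classical. It belongs to the circle of Prony's method, it has been used to recover impulse trains \cite{VMB,OO}, and it underlies the Deep Sets representation \cite{Zaheer}. We use it to define a Markov intensity that is exact while $n<K$ and falls back on the exponential mixture afterwards. For bounded jump sizes and baseline, and costs of growth $r$, Theorem~\ref{thm:main} gives
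\begin{equation}\label{eq:intro}
|V_0^{K,K}-V_0|\le C\,\delta_K\,K^{r+1}P_K,\qquad P_K\le Ce^{-\kappa K},
\end{equation}
and similar bounds for the state, the counts and the intensity. Here $V_0$ is the true value and $V_0^{K,K}$ is the value of the new Markov problem. The zero mixture is allowed, so the kernel need not be approximated at all.

The state has not changed, and a model-free learner never evaluates the intensity. The improvement therefore applies to the inputs already used in \cite{BMY}: by Theorem~\ref{thm:feedback}, the right-hand side of \eqref{eq:intro} also bounds the optimality gap of filter-based policies in the true system. Theorem~\ref{thm:lower} shows that both factors $\delta_K$ and $P_K$ are necessary.

Section~\ref{sec:model} sets out the model and two moment estimates. Section~\ref{sec:markov} constructs the approximation and proves the rates. Section~\ref{sec:feedback} treats feedback policies, and Section~\ref{sec:examples} gives examples and lower bounds.

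\section{Mathematical framework and moment estimates}\label{sec:model}

We work in the model of \cite{BMY}. Fix $T>0$. Let $X_0$, a Brownian motion $W$, and Poisson measures $\Pi^1,\dots,\Pi^m$ on $(0,T]\times\R_+$ with intensity $\dd t\dd\theta$ be independent. Let $\mathbb F$ be their augmented filtration. The set $\mathcal A$ of controls consists of the predictable processes with values in a compact set $A\subset\R^{d_a}$. For $a\in\mathcal A$, the state $X\in\R^{d_x}$, the counts $N$ and the intensity $\lambda$ solve
\begin{align}
\dd X_t&=b(t,X_{t-},a_t)\dd t+\sigma(t,X_{t-},a_t)\dd W_t+\sum_{i=1}^m\gamma_i(t,X_{t-},a_t)\dd N^i_t,\label{eq:X}\\
N^i_t&=\int_{(0,t]}\int_0^\infty\one_{\{\theta\le\lambda^i_s\}}\,\Pi^i(\mathrm ds,\mathrm d\theta),\qquad i=1,\dots,m,\label{eq:N}\\
\lambda_t&=\mu(t,X_{t-},a_t)+\int_{(0,t)}\Phi(t-s,a_t)\dd N_s.\label{eq:lambda}
\end{align}
We write $|\cdot|$ for the $\ell^1$ norm on $\R^m$, $\norm\cdot_{1\to1}$ for the induced matrix norm, and $\norm\cdot$ for Euclidean norms. Dependence on $a$ is usually omitted. Set
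\[
U_t:=1+\sup_{s\le t}\norm{X_s}+|N_t|.
\]
The next assumption is implied by \cite[Assumption 2.1]{BMY}.

\begin{assumption}[Standing assumptions]\label{ass:S}\leavevmode
\begin{enumerate}
\item[(S1)] The maps $b,\sigma,\gamma_i$ are Borel, continuous in the action, $L$-Lipschitz in $x$, and bounded in norm by $L(1+\norm x)$.
\item[(S2)] The map $\mu$ takes values in $\R^m_+$ and has the same properties.
\item[(S3)] The kernel $\Phi:[0,T]\times A\to\R_+^{m\times m}$ is Borel, and $\sup_{u\in A}\norm{\Phi(s,u)}_{1\to1}\le\varphi(s)$ for a Borel function $\varphi\in L^1(0,T)$.
\item[(S4)] The system does not explode, and $\sup_{a\in\mathcal A}\E[U_T^p]<\infty$ for every $p\ge1$.
\end{enumerate}
\end{assumption}

Our sharpest bounds use one or both of the following conditions:
\[
\text{(B1)}\quad \norm{\gamma_i}\le\Gamma\ \text{ for all }i,\qquad\qquad
\text{(B2)}\quad |\mu|\le\bar\mu .
\]
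These are two of the three sufficient conditions in \cite[Proposition 3.6]{BMY}. We never use the third, which is subcriticality.

The systems in Sections~\ref{sec:model}--\ref{sec:feedback} all consist of \eqref{eq:X}, \eqref{eq:N} and an intensity that is a Borel function of $(t,X_{t-},a_t)$ and of the events before $t$, with
\begin{equation}\label{eq:dom}
|\lambda_t|\le L(1+\norm{X_{t-}})+\int_{(0,t)}\psi(t-s)\dd|N_s|\qquad\text{for some }\psi\in L^1(0,T).
\end{equation}
Such a system is solved event by event. Between events, $X$ solves a Lipschitz SDE and the intensity is integrable. The next event is the first Poisson atom under the graph of the intensity. Almost surely no two atoms have the same time coordinate. This gives a pathwise unique solution up to the time $\zeta$ at which events accumulate. If $\zeta\le T$, we say that the system explodes and send it to a cemetery state at time $\zeta$.

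\begin{lemma}[Restarted moments]\label{lem:restart}
Suppose that (S1) and (B1) hold, that $X_0$ has all moments, and that \eqref{eq:dom} holds with $\int_0^Te^{-\alpha s}\psi(s)\dd s\le\frac12$ for some $\alpha\ge0$. Then there is no explosion. For every $p\ge1$ and every stopping time $S\le T$,
\[
\E[U_T^p\mid\mathcal F_S]\le C\,U_S^p,
\]
where $C$ depends only on $p,T,L,\Gamma,\alpha$ and the dimensions.
\end{lemma}

\begin{proof}
By Jensen's inequality we may take $p\ge2$. Suppose for now that $S<\zeta$. For $S\le t<\zeta$, put
\[
I_t=\int_{(0,t]}e^{-\alpha s}\dd|N_s|,\qquad
\mathcal M_t=\int_{(S,t]}e^{-\alpha s}\bigl(\mathrm d|N_s|-|\lambda_s|\dd s\bigr),\qquad
\mathcal M'_t=\int_S^t\sigma(s,X_{s-},a_s)\dd W_s .
\]
By \eqref{eq:dom} and Fubini's theorem, $\int_S^te^{-\alpha s}|\lambda_s|\dd s\le L\int_S^tU_s\dd s+\frac12I_t$. Hence
\[
e^{-\alpha T}|N_t|\le I_t\le 2|N_S|+2L\int_S^tU_s\dd s+2\mathcal M_t .
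\]
The jumps contribute at most $\Gamma|N_t|$ to $\norm{X_t-X_S}$. Therefore
\begin{equation}\label{eq:pathU}
U_t\le C\Bigl(U_S+\int_S^tU_s\dd s+\sup_{S\le s\le t}|\mathcal M_s|+\sup_{S\le s\le t}\norm{\mathcal M'_s}\Bigr).
\end{equation}
Let $\rho_R=\inf\{t:U_t\ge R\}\wedge T$, which precedes $\zeta$. Take $F\in\mathcal F_S$ with $F\subset\{U_S<R\}$, and write $t'=(t\vee S)\wedge\rho_R$. On $F$ we have $U_{t'}\le R+1+\Gamma$, so $f(t)=\E[\one_FU_{t'}^p]$ is finite. The quadratic variations of $\mathcal M$ and $\mathcal M'$ are at most $U_t$ and $L^2\int_S^tU_s^2\dd s$. Thus \eqref{eq:pathU} and the Burkholder--Davis--Gundy (BDG) inequality give
\[
f(t)\le C\E[\one_FU_S^p]+C\int_0^tf(s)\dd s+C\E[\one_FU_{t'}^{p/2}].
\]
The last term is at most $\frac12f(t)+\frac12C^2\Prob(F)$, and $U_S\ge1$. Gronwall's lemma yields $f(T)\le C\E[\one_FU_S^p]$, uniformly in $R$.

Taking $S=0$ gives $\Prob(\zeta\le T)\le\Prob(U_0\ge R)+CR^{-p}\E[U_0^p]\to0$. So there is no explosion, every $S\le T$ is allowed, and the claim follows as $R\to\infty$.
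\end{proof}

In particular, (S4) follows from (S1)--(S3) and (B1) if $X_0$ has all moments. From now on $\alpha$ is chosen so that
\begin{equation}\label{eq:alpha}
\int_0^Te^{-\alpha s}\varphi(s)\dd s\le\tfrac14 ,
\end{equation}
which holds for all large $\alpha$. Let $\bar N$ be the scalar Hawkes process with intensity $\bar\lambda_t=\bar\mu+\int_{(0,t)}\varphi(t-s)\dd\bar N_s$, and define
\[
P_k:=\Prob(\bar N_T\ge k),\qquad \kappa:=\tfrac12e^{-\alpha T}.
\]

\begin{lemma}[Tail estimates]\label{lem:tail}
For $p\ge1$ and integers $k\ge0$, with $C$ independent of $k$:
\begin{itemize}
\item[(i)] $P_k\le e^{2\bar\mu T}e^{-\kappa k}$;
\item[(ii)] $\E[(1+\bar N_T)^p;\,\bar N_T\ge k]\le C(1+k)^pP_k$;
\item[(iii)] under Assumption~\ref{ass:S}, (B1) and (B2), $\ \sup_{a\in\mathcal A}\E[U_T^p;\,|N_T|\ge k]\le C(1+k)^pP_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f(t)=e^{-\alpha t}$. The process $\exp\bigl(\int_0^t f\dd\bar N-\int_0^t(e^f-1)\bar\lambda\dd s\bigr)$ is a nonnegative local martingale. Since $e^f-1\le2f$, \eqref{eq:alpha} gives $\int_0^T(e^f-1)\bar\lambda\dd s\le2\bar\mu T+\frac12\int_0^Tf\dd\bar N$. Hence $\E[e^{\kappa\bar N_T}]\le e^{2\bar\mu T}$, which proves (i). For (ii), apply Lemma~\ref{lem:restart} to $\bar N$, with $X\equiv0$ and $S$ the minimum of $T$ and the $k$th event time.

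For (iii), fix $a$ and enlarge the space and the filtration by an independent Poisson measure $\Pi^0$. Move each accepted atom $(t,\theta)$ of $\Pi^i$ to $(t,\theta+\sum_{1\le j<i}\lambda^j_t)$, and each atom of $\Pi^0$ to $(t,\theta+|\lambda_t|)$. The moved atoms form a point process $\bar\Pi$ with compensator $\dd t\dd\theta$. A point process with this compensator is Poisson, and is independent of any Brownian motion in the same filtration \cite[Theorem II.6.3]{IW}. Applying this after time $t$, conditionally on $\mathcal F_t$, shows that $\mathcal F_t$, the future of $\bar\Pi$ and the future increments of $W$ are independent. So $\bar\Pi$ is independent of $X_0$, and $W$ remains a Brownian motion for $\mathcal G_t=\mathcal F_t\vee\sigma(\bar\Pi)$.

Construct $\bar N$ from $\bar\Pi$. The process $|N|$ counts the atoms of $\bar\Pi$ below $|\lambda|$. If all events of $N$ before $t$ are events of $\bar N$, then $|\lambda_t|\le\bar\lambda_t$. By induction over events, $|N_T|\le\bar N_T$. The jumps of $X$ therefore have total size at most $\Gamma\bar N_T$, which is $\mathcal G_0$-measurable. The BDG and Gronwall inequalities, conditionally on $\mathcal G_0$, give
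\[
\E[U_T^p\mid\mathcal G_0]\le C(1+\norm{X_0}+\bar N_T)^p .
\]
Integrate over $\{\bar N_T\ge k\}$ and use (ii).
\end{proof}

\section{Quantitative Markov Approximation}\label{sec:markov}

We define a family of Markov systems on the state space of \cite{BMY}, indexed by a decoding depth $\ell\in\{0,\dots,K\}$. Depth $0$ is the scheme of \cite{BMY} and depth $K$ is the new one. A single proof covers both.

\subsection{Exponential mixtures}

\begin{assumption}\label{ass:K}
Fix $\beta>0$. For each $K\ge1$, let $\Phi_K(s,u)=\sum_{k=1}^KQ^K_k(u)e^{-\beta ks}$ with bounded Borel maps $Q_k^K:A\to\R^{m\times m}$. There are Borel functions $\varepsilon_K$ such that, for some $\alpha$ satisfying \eqref{eq:alpha},
\[
\sup_{u\in A}\norm{\Phi_K(s,u)-\Phi(s,u)}_{1\to1}\le\varepsilon_K(s),\qquad
\sup_{K}\int_0^Te^{-\alpha s}\varepsilon_K(s)\dd s\le\tfrac14 .
\]
We write $\delta_K:=\int_0^T\varepsilon_K(s)\dd s$.
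\end{assumption}

\begin{remark}\label{rem:zero}
This holds for large $\alpha$ whenever the $\delta_K$ are finite and tend to zero, as in \cite[Assumption 3.1]{BMY}. It also holds for $\Phi_K=0$ and $\varepsilon_K=\varphi$. It therefore places no restriction on $\Phi$ beyond (S3).
\end{remark}

\subsection{Markovianization by decoding}

The filters of the $j$th event type are $Z_t^j=(Z_t^{j,1},\dots,Z_t^{j,K})$, where
\begin{equation}\label{eq:Z}
Z^{j,k}_t=\int_{(0,t]}e^{-\beta k(t-s)}\dd N^j_s,\qquad\text{so that}\qquad \dd Z^{j,k}_t=-\beta kZ^{j,k}_t\dd t+\dd N^j_t .
\end{equation}
For $z\in\R^K$, define $\mathsf e_0(z)=1$ and
\[
\mathsf e_k(z)=\frac1k\sum_{i=1}^k(-1)^{i-1}\mathsf e_{k-i}(z)\,z_i\quad(1\le k\le K),\qquad
\nu(z)=\max\{k\le K:\mathsf e_k(z)\ne0\}.
\]
Let $\mathcal V(z)$ be the multiset of roots in $[e^{-\beta T},1]$ of the monic polynomial
\[
v\longmapsto\sum_{k=0}^{\nu(z)}(-1)^k\mathsf e_k(z)\,v^{\nu(z)-k}.
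\]

\begin{lemma}[Decoding]\label{lem:newton}
Let $n\ge0$, let $v_1,\dots,v_n\in[e^{-\beta T},1]$, and let $z_k=\sum_iv_i^k$ for $1\le k\le K$. Then $\nu(z)=n\wedge K$. If $n\le K$, then $\mathcal V(z)=\{v_1,\dots,v_n\}$.
\end{lemma}

\begin{proof}
By Newton's identities, $\mathsf e_k(z)$ is the $k$th elementary symmetric polynomial in $v_1,\dots,v_n$. It is positive for $k\le n$ and zero for $k>n$. If $n\le K$, the polynomial above is $\prod_i(v-v_i)$.
\end{proof}

\begin{definition}[Markov system of depth $\ell$]\label{def:scheme}
Let $e_j$ be the $j$th basis vector of $\R^m$. For $0\le\ell\le K$, put
\[
h_j(z,u)=
\begin{cases}
\sum_{v\in\mathcal V(z)}\Phi(-\beta^{-1}\log v,u)\,e_j,&\nu(z)<\ell,\\[1mm]
\sum_{k=1}^Kz_k\,Q^K_k(u)\,e_j,&\nu(z)\ge\ell .
\end{cases}
\]
Given $\tilde a\in\mathcal A$, the $(K,\ell)$-system $(\tilde X,\tilde N,\tilde Z)$ solves \eqref{eq:X}, \eqref{eq:N} and \eqref{eq:Z} with the same $X_0,W,\Pi$, with control $\tilde a$, and with intensity
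\[
\tilde\lambda_t=\mu(t,\tilde X_{t-},\tilde a_t)+\Bigl(\sum_{j=1}^mh_j(\tilde Z^j_{t-},\tilde a_t)\Bigr)_+ ,
\]
where the positive part is taken in each coordinate.
\end{definition}

The maps $h_j$ are Borel, because the roots of a monic polynomial of fixed degree depend continuously on its coefficients. Thus $(\tilde X,\tilde Z)$ solves a closed controlled SDE in $\R^{d_x+mK}$. It can be started from any point: between events $\nu$ is constant and the roots are multiplied by $e^{-\beta t}$, so the intensity is integrable. When $\tilde Z_0=0$, Lemma~\ref{lem:newton} gives
\begin{equation}\label{eq:switch}
h_j(\tilde Z^j_{t-},u)=\int_{(0,t)}\Bigl[\one_{\{\tilde N^j_{t-}<\ell\}}\Phi+\one_{\{\tilde N^j_{t-}\ge\ell\}}\Phi_K\Bigr](t-s,u)\,e_j\dd\tilde N^j_s .
\end{equation}
Hence \eqref{eq:dom} holds with $\psi=\varphi+\varepsilon_K$. Under (B1), Lemma~\ref{lem:restart} therefore applies uniformly in $K$, $\ell$ and $\tilde a$.

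\subsection{Objective functions and rates of convergence}

\begin{assumption}[Cost growth]\label{ass:C}
The costs $c$ and $g$ are Borel, and $|c(t,x,u)|+|g(x)|\le C(1+\norm x^r)$ for some $r\ge1$.
\end{assumption}

Set
\[
J(a)=\E\Bigl[\int_0^Tc(t,X_t,a_t)\dd t+g(X_T)\Bigr],\qquad V_0=\inf_{a\in\mathcal A}J(a).
\]
Define $J_{K,\ell}$, $V_0^{K,\ell}$ and $\tilde U$ in the same way for the $(K,\ell)$-system, with $\tilde U_T=\infty$ in case of explosion. Run the original system with $a$ and the $(K,\ell)$-system with $\tilde a$, and let
\[
\tau:=\inf\{t\le T:N_t\ne\tilde N_t\},\qquad\inf\emptyset=\infty .
\]
Since $N_T$ is finite, the second system can explode only strictly after $\tau$. We call $(a,\tilde a)$ \emph{compatible} if $a=\tilde a$ on $(0,\tau\wedge T]$. Every pair $(a,a)$ is compatible. Other compatible pairs will come from feedback rules in Section~\ref{sec:feedback}.

\begin{lemma}[First disagreement]\label{lem:first}
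Suppose that Assumptions~\ref{ass:S} and \ref{ass:K} hold. For a compatible pair, $(X,N)=(\tilde X,\tilde N)$ on $[0,\tau)\cap[0,T]$, and
\begin{equation}\label{eq:before}
\int_0^{\tau\wedge T}|\lambda_t-\tilde\lambda_t|\dd t\le\delta_K\,|N_T|\,\one_{\{|N_T|\ge\ell\}} .
\end{equation}
Moreover, for every nonnegative predictable process $G$,
\begin{equation}\label{eq:hazard}
\E[G_\tau;\,\tau\le T]=\E\int_0^{\tau\wedge T}G_t\,|\lambda_t-\tilde\lambda_t|\dd t .
\end{equation}
Identity \eqref{eq:hazard} holds for any two intensities thinned from the same Poisson measures.
\end{lemma}

\begin{proof}
Before $\tau$, both states solve \eqref{eq:X} with the same control and the same events. They agree by pathwise uniqueness. The positive part is $1$-Lipschitz and leaves the true memory term unchanged. So \eqref{eq:switch} gives, for $t\le\tau\wedge T$,
\[
|\lambda_t-\tilde\lambda_t|\le\sum_{j=1}^m\one_{\{N^j_{t-}\ge\ell\}}\int_{(0,t)}\varepsilon_K(t-s)\dd N^j_s .
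\]
Integrating in $t$ proves \eqref{eq:before}.

Let $\Xi$ count the atoms accepted by exactly one system. It has intensity $|\lambda-\tilde\lambda|$, and its first jump is at $\tau$ and has size one. The compensation formula for the predictable integrand $G_t\one_{\{t\le\tau\}}$ gives \eqref{eq:hazard}.
\end{proof}

All errors will be bounded in terms of
\[
\Err_0:=\sup\Prob(\tau\le T),\qquad \Err_r:=\sup\E\bigl[(U_T+\tilde U_T)^r;\,\tau\le T\bigr]\quad(r\ge1),
\]
where the suprema run over compatible pairs. These quantities depend on $K$ and $\ell$. Note that $\Err_0$ bounds the total variation distance between the laws of the paths $(X,N)$ and $(\tilde X,\tilde N)$.

\begin{theorem}[Rates for the Markov approximation]\label{thm:main}
Suppose that Assumptions~\ref{ass:S} and \ref{ass:K} hold. Let $K\ge1$, $0\le\ell\le K$ and $r\ge1$. If $\Err_1<\infty$, then
\begin{equation}\label{eq:process}
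\sup_{a=\tilde a\in\mathcal A}\E\Bigl[\sup_{t\le T}\|X_t-\tilde X_t\|+\int_0^T|\lambda_t-\tilde\lambda_t|\dd t+\sum_{i=1}^m\sup_{t\le T}|N^i_t-\tilde N^i_t|\Bigr]\le3\,\Err_1 .
\end{equation}
If Assumption~\ref{ass:C} holds with exponent $r$ and $\Err_r<\infty$, then
\begin{equation}\label{eq:value}
|V_0^{K,\ell}-V_0|\le\sup_{(a,\tilde a)\ \mathrm{compatible}}|J_{K,\ell}(\tilde a)-J(a)|\le C\,\Err_r .
\end{equation}
The following bounds hold with constants independent of $K$ and $\ell$.
\begin{itemize}
\item[(i)] For every $p\ge0$, $\ \Err_0\le C_p\,\delta_K(1+\ell)^{-p}$.
\item[(ii)] If $\sup_{\tilde a}\E[\tilde U_T^{p_\star}]\le C_\star$ for some $p_\star>r$, then $\Err_r\le C\,\Err_0^{\,1-r/p_\star}$, where $C$ depends on $C_\star$.
\item[(iii)] Under (B1), for every $p\ge0$, $\ \Err_r\le C_p\,\delta_K(1+\ell)^{-p}$.
\item[(iv)] Under (B1) and (B2),
\[
\Err_r\le C\,\delta_K(1+\ell)^{r+1}P_\ell\le C'\,\delta_K(1+\ell)^{r+1}e^{-\kappa\ell}.
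\]
\end{itemize}
In (iii) and (iv), the constants depend on the kernels only through $\alpha$.
\end{theorem}

\begin{proof}
Fix a compatible pair.

\paragraph{Step 1: reduction to the event $\{\tau\le T\}$.}
On $\{\tau=\infty\}$ the paths and the controls coincide, and hence so do the costs. On $\{\tau\le T\}$, both $\sup_t\|X_t-\tilde X_t\|$ and $\Xi_T$ are at most $U_T+\tilde U_T$. Also
\[
\sum_i\sup_{t\le T}|N^i_t-\tilde N^i_t|\le\Xi_T,\qquad \E\int_0^T|\lambda_t-\tilde\lambda_t|\dd t=\E[\Xi_T].
\]
This proves \eqref{eq:process}. The realized costs differ by at most $C(U_T+\tilde U_T)^r\one_{\{\tau\le T\}}$, which proves \eqref{eq:value}.

\paragraph{Step 2: the probability of a disagreement.}
Take $G=1$ in \eqref{eq:hazard} and use \eqref{eq:before}:
\[
\Prob(\tau\le T)\le\delta_K\,\E[|N_T|;\,|N_T|\ge\ell]\le\delta_K(1+\ell)^{-p}\,\E[U_T^{p+1}].
\]
With (S4), this is (i). H\"older's inequality with exponent $p_\star/r$ then gives (ii).

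\paragraph{Step 3: restarting at the disagreement.}
Assume (B1). On $\{\tau\le T\}$ we have $\tilde U_{\tau-}=U_{\tau-}$, so both $U_\tau$ and $\tilde U_\tau$ are at most $(2+\Gamma)U_{\tau-}$. Apply Lemma~\ref{lem:restart} to each system with $S=\tau\wedge T$. Then apply \eqref{eq:hazard} with $G_t=U_{t-}^r$, followed by \eqref{eq:before}:
\begin{align*}
\E\bigl[(U_T+\tilde U_T)^r;\,\tau\le T\bigr]
&\le C\,\E[U_{\tau-}^r;\,\tau\le T]
=C\,\E\int_0^{\tau\wedge T}U_{t-}^r\,|\lambda_t-\tilde\lambda_t|\dd t\\
&\le C\,\delta_K\,\E\bigl[U_T^{r+1};\,|N_T|\ge\ell\bigr].
\end{align*}
The last expectation is at most $(1+\ell)^{-p}\E[U_T^{r+1+p}]$, which gives (iii). Under (B2), parts (iii) and (i) of Lemma~\ref{lem:tail} give (iv).
\end{proof}

\begin{remark}[Comparison with earlier results]
Take $\ell=0$. The hypotheses of \cite[Theorem 3.10]{BMY} include the moment bound in (ii), uniformly in $K$, and costs of growth $r=q+1<p_\star$. Under exactly those hypotheses, the process errors are thus $O(\delta_K^{1-1/p_\star})$ and the value error is $O(\delta_K^{1-(q+1)/p_\star})$. Under (B1), the moment hypothesis is automatic and all errors are $O(\delta_K)$. This is the rate of \cite{KT}, now with unbounded intensity and state-dependent jumps together, and with Borel costs.

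Take $\ell=K$. Then (iv) improves the rate $\delta_K$ by an exponentially small factor without enlarging the state. By Remark~\ref{rem:zero}, it gives exponential convergence for every kernel satisfying (S3).
\end{remark}

\section{Controlled Hawkes and filter-based feedback}\label{sec:feedback}

\subsection{Sampled policies and their value}

We now run the \emph{original} system and let the controller observe only $Y_t=(X_t,Z_t)\in\R^d$, where $d=d_x+mK$. Let $t_n=nT/M$. A Borel map $\pi:[0,T]\times\R^d\to A$ defines, by recursion on $n$, the control
\[
a^{\pi,M}_t=\pi(t_n,Y_{t_n}),\qquad t_n<t\le t_{n+1}.
\]
This is how the actor is executed in \cite[Algorithm 1]{BMY}, without exploration noise. No regularity of $\pi$ is needed for the closed loop to be well posed. We write $\tilde a^{\pi,M}$ for the control produced by the same rule in the $(K,K)$-system, with a fixed action in the cemetery state. The optimality gap of the filters is
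\[
\mathcal R_K:=\inf_{M,\pi}J(a^{\pi,M})-V_0\ \ge0 .
\]
Let $\mathcal A_M\subset\mathcal A$ be the set of controls that equal an $\mathcal F_{t_n}$-measurable action on each $(t_n,t_{n+1}]$.

\begin{assumption}\label{ass:cont}
The function $g$ is continuous, $c(t,\cdot,\cdot)$ is continuous for every $t$, and $\Phi(s,\cdot)$ is continuous for almost every $s$.
\end{assumption}

This also follows from the hypotheses of \cite{BMY}. There the $Q_k^K$ are continuous and $\delta_K\to0$, so along a subsequence $\Phi_K(s,\cdot)\to\Phi(s,\cdot)$ uniformly for almost every $s$.

\begin{lemma}[Continuity in the control]\label{lem:cont}
Suppose that Assumptions~\ref{ass:S}, \ref{ass:C} and \ref{ass:cont} hold, and that $a^k\to a$ in $\dd t\otimes\Prob$-measure. Then $\Prob(N^{a^k}=N^a\text{ on }[0,T])\to1$, $\sup_t\|X^{a^k}_t-X^a_t\|\to0$ in probability, and $J(a^k)\to J(a)$. Consequently $\inf_{\mathcal A_M}J\to V_0$ as $M\to\infty$.
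\end{lemma}

\begin{proof}
Write $(X,N,\lambda)$ for the system under $a$. Let $\hat X^k$ solve \eqref{eq:X} with control $a^k$ but with the events of $N$. Set
\[
\Delta_t=\sup_{s\le t}\|\hat X^k_s-X_s\|^2,\qquad \Lambda_t=t+\int_0^t|\lambda_s|\dd s,\qquad S_R=\inf\{t:\Lambda_t\vee\norm{X_t}\ge R\}\wedge T .
\]
Split each jump integral into its compensator and a martingale. For every stopping time $S\le S_R$, the Cauchy--Schwarz and Doob inequalities give
\[
\E[\Delta_S]\le C_R\Bigl(\eta_k+\E\int_0^S\Delta_{t-}\dd\Lambda_t\Bigr),\qquad
\eta_k=\sum_f\E\int_0^{S_R}\|f(t,X_{t-},a^k_t)-f(t,X_{t-},a_t)\|^2\dd\Lambda_t ,
\]
where $f$ runs over $b,\sigma,\gamma_1,\dots,\gamma_m$. By dominated convergence, $\eta_k\to0$. Choose
\[
S(v)=S_R\wedge\inf\{t:\Lambda_t\ge v\text{ or }\Delta_t\ge R'\}.
\]
Then $\E[\Delta_{S(v)}]$ is bounded in $v$, and a time change gives $\int_0^{S(v)}\Delta_{t-}\dd\Lambda_t\le\int_0^v\Delta_{S(w)}\dd w$. Gronwall's lemma on $[0,R]$, followed by $R'\to\infty$, shows that $\E[\Delta_{S_R}]\le C'_R\eta_k\to0$.

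Let $\hat\lambda^k_t=\mu(t,\hat X^k_{t-},a^k_t)+\int_{(0,t)}\Phi(t-s,a^k_t)\dd N_s$. Then $\E\int_0^{S_R}|\hat\lambda^k_t-\lambda_t|\dd t\to0$. Indeed, the change of state contributes at most $LT\,\E[\Delta_{S_R}]^{1/2}$. The change of action is handled by dominated convergence, with the integrable bound $2L(1+R)+2\int_{(0,t)}\varphi(t-s)\dd|N_s|$.

Let $\tau_k$ be the first disagreement between $N^{a^k}$ and $N$. Then $X^{a^k}=\hat X^k$ before $\tau_k$, and $\lambda^{a^k}=\hat\lambda^k$ up to $\tau_k$. By \eqref{eq:hazard}, $\Prob(\tau_k\le S_R)\to0$. Since $\Prob(S_R<T)\to0$ as $R\to\infty$, the first two claims follow. The costs converge by continuity and by the uniform integrability that (S4) provides.

Finally, given $a$, let $\bar a^M$ on $(t_n,t_{n+1}]$ be the average of $a$ over $(t_{n-1},t_n]$, and zero for $n=0$. Then $\bar a^M\to a$ in $L^2(\dd t\otimes\Prob)$. Let $a^M$ be a Borel choice of a point of $A$ nearest to $\bar a^M$. Then $a^M\in\mathcal A_M$ and $\|a^M-a\|\le2\|\bar a^M-a\|$, so $J(a^M)\to J(a)$.
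\end{proof}

The next lemma is Blackwell's argument for memoryless strategies \cite{Blackwell}. We set costs to zero in the cemetery state.

\begin{lemma}[Markov rules suffice]\label{lem:blackwell}
Suppose that Assumptions~\ref{ass:S}, \ref{ass:K} and \ref{ass:C} hold, and that either (B1) holds or the costs are bounded. For every $a\in\mathcal A_M$ there is a Borel $\pi$ with $J_{K,K}(\tilde a^{\pi,M})\le J_{K,K}(a)$.
\end{lemma}

\begin{proof}
In both cases the costs are integrable under every control. We replace the actions one at a time, starting with the last. Suppose that the actions chosen at $t_{n+1},\dots,t_{M-1}$ are already Borel functions of $\tilde Y=(\tilde X,\tilde Z)$. Let $u_n$ be the action chosen at $t_n$.

The event-by-event construction after $t_n$ uses only $\tilde Y_{t_n}$, $u_n$ and the later noise increments. It can be carried out jointly measurably in these arguments, since solutions of Lipschitz SDEs admit versions that are measurable in a parameter \cite{SY}. The increments are independent of $\mathcal F_{t_n}$. The conditional expectation of the remaining cost is therefore $q(\tilde Y_{t_n},u_n)$, for a Borel function $q$ that does not depend on how $u_n$ is chosen.

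Let $\bar q(y)$ be the average of $q(y,\cdot)$ under the conditional law of $u_n$ given $\tilde Y_{t_n}=y$. The Borel set $\{(y,u):q(y,u)\le\bar q(y)\}$ has a nonempty section for almost every $y$, with respect to the law of $\tilde Y_{t_n}$. By the Jankov--von Neumann theorem it has a universally measurable selector, which agrees almost everywhere with a Borel map $\pi(t_n,\cdot)$. Replacing $u_n$ by $\pi(t_n,\tilde Y_{t_n})$ leaves the past unchanged and does not increase the expected cost.
\end{proof}

\subsection{Optimality gap of the actor}

\begin{theorem}[Near-optimality in the original system]\label{thm:feedback}
Suppose that Assumptions~\ref{ass:S}, \ref{ass:K}, \ref{ass:C} and \ref{ass:cont} hold.
\begin{itemize}
\item[(i)] For all $p\ge0$ and $\vartheta\in(0,1)$, $\ \mathcal R_K\le C_{p,\vartheta}\,\delta_K^{\vartheta}K^{-p}$. Under (B1), one may take $\vartheta=1$.
\item[(ii)] Under (B1) and (B2), $\ \mathcal R_K\le C\,\delta_KK^{r+1}P_K$, where $C$ depends on the kernels only through $\alpha$.
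\item[(iii)] If $A$ is convex, $\mathcal R_K$ is unchanged when $\pi$ is restricted to any subset of $C([0,T]\times\R^d;A)$ that is dense for locally uniform convergence.
\end{itemize}
\end{theorem}

Part (iii) applies to ReLU networks of unrestricted width followed by projection onto $A$ \cite{Leshno}.

\begin{proof}
We use the $(K,K)$-system throughout.

\paragraph{Step 1: coupling the closed loops.}
The pair $(a^{\pi,M},\tilde a^{\pi,M})$ is compatible. Indeed, suppose that the two controls agree on $(0,\tau\wedge t_n]$. Pathwise uniqueness gives $Y_{t_n}=\tilde Y_{t_n}$ on $\{\tau>t_n\}$. The controls therefore agree on $(0,\tau\wedge t_{n+1}]$.

\paragraph{Step 2: the rates.}
Assume (B1). Given $a\in\mathcal A_M$, choose $\pi$ by Lemma~\ref{lem:blackwell}. Two applications of \eqref{eq:value} give
\[
J(a^{\pi,M})\le J_{K,K}(\tilde a^{\pi,M})+C\Err_r\le J_{K,K}(a)+C\Err_r\le J(a)+2C\Err_r .
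\]
By Lemma~\ref{lem:cont}, $\mathcal R_K\le2C\Err_r$. Theorem~\ref{thm:main} now gives (ii) and the case $\vartheta=1$ of (i).

Without (B1), truncate $c$ and $g$ at $\pm R$. By (S4), this changes $J$ by at most $C_qR^{-q}$ for every $q>0$, uniformly over $\mathcal A$. For the truncated costs, the chain above holds with $2(T+1)R\,\Err_0$ in place of $C\Err_r$. Hence
\[
\mathcal R_K\le2C_qR^{-q}+4(T+1)R\,\Err_0 .
\]
Optimizing over $R$ gives $\mathcal R_K\le C\Err_0^{q/(q+1)}$. Choose $q$ with $q/(q+1)=\vartheta$ and apply Theorem~\ref{thm:main}(i).

\paragraph{Step 3: continuous policies.}
Fix $M$, write $\pi_n=\pi(t_n,\cdot)$, and consider a sequence of policies $\pi^k$. Suppose that their actions at $t_0,\dots,t_{n-1}$ converge in probability to those of $\pi$. By Lemma~\ref{lem:cont} on $[0,t_n]$, their observations at $t_n$ converge in probability. So their actions at $t_n$ also converge, provided that $\pi_n$ is continuous and $\pi^k_n\to\pi_n$ locally uniformly. If all actions converge, so do the costs.

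Now let $\pi$ be Borel, with $\pi_{n+1},\dots,\pi_{M-1}$ continuous. By Lusin's theorem and projection onto $A$, there are continuous $A$-valued maps converging to $\pi_n$ in probability under the law of $Y_{t_n}$. Substituting them for $\pi_n$ does not affect $Y_{t_n}$. By the previous paragraph, the later actions and the costs converge. Working backwards, we make every $\pi_n$ continuous at an arbitrarily small cost. Interpolate linearly in time and approximate the result by members of the dense class. The previous paragraph again shows that the costs converge.
\end{proof}

\section{Illustrations and lower bounds}\label{sec:examples}

We give two constructions and then return to the kernels tested in \cite{BMY}. By \eqref{eq:hazard}, a lower bound on $\Prob(\tau\le T)$ is also a lower bound on the intensity error. We use the following consequence of the same identity. If a measurable process satisfies $0\le D_t\le B$ on $[0,T]$ and $D_t\le|\lambda_t-\tilde\lambda_t|$ for $t\le\tau$, then
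\begin{equation}\label{eq:reverse}
\E\int_0^TD_t\dd t\le(1+BT)\,\Prob(\tau\le T).
\end{equation}
To see this, split the integral at $\tau\wedge T$.

\subsection{A kernel for which mixtures converge arbitrarily slowly}

\begin{proposition}\label{prop:slow}
Let $\eta_K>0$ tend to zero. There are a continuous kernel $\phi:[0,T]\to[\frac12,\frac32]$ and $c_0>0$ such that, for $m=1$, $\mu=1$ and $\Phi=\phi$, every approximation
\[
\tilde\lambda_t=1+\Bigl(\int_{(0,t)}\phi_K(t-s)\dd\tilde N_s\Bigr)_+,\qquad\phi_K(s)=\sum_{k=1}^Kq_ke^{-\beta_ks},\quad q_k,\beta_k\in\R,
\]
satisfies $\Prob(\tau\le T)\ge c_0\eta_K$.
\end{proposition}

For this kernel, the error of the $(K,K)$-system with $\Phi_K=0$ is $O(K^2e^{-\kappa K})$.

\begin{proof}
After rescaling, assume $\eta_K\le\frac14$. Choose integers $1\le K_1<K_2<\cdots$ with $\eta_K\le4^{-j-1}$ for $K>K_j$. On $I_j=[2^{-j-1}T,2^{-j}T]$, $j\ge1$, let $\phi-1$ be a sine wave of amplitude $2^{-j}$ with $2K_j$ full periods, vanishing at the endpoints. Put $\phi=1$ elsewhere.

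Given $K$, take the least $j$ with $K\le K_j$. Then $\eta_K\le4^{-j}$. By Rolle's theorem and induction, a combination of $K+1$ real exponentials either vanishes identically or has at most $K$ real zeros. So $(\phi_K)_+-1$ does not change sign on at least $K_j$ of the periods in $I_j$. On one half of each such period, $\phi-1$ has the opposite sign. With $w=\min\{1,|(\phi_K)_+-\phi|\}$, it follows that
\[
\int_0^{T/2}w(s)\dd s\ge\frac{2^{-j}|I_j|}{2\pi}\ge\frac{T\eta_K}{4\pi}.
\]
On $\{N_{t-}=1\}$, the first event time $T_1$ has sub-probability density at least $e^{-5T/2}$ on $(0,t)$. Apply \eqref{eq:reverse} to $D_t=\one_{\{N_{t-}=1\}}w(t-T_1)$. This gives $(1+T)\Prob(\tau\le T)\ge e^{-5T/2}\,\frac T2\int_0^{T/2}w(s)\dd s$.
\end{proof}

\subsection{Oscillating kernels: optimality of the rate}

An \emph{analytic filter of dimension $K$} consists of a point $z_0\in\R^K$, a real-analytic flow $\Psi:\R\times\R^K\to\R^K$, and a real-analytic map $\Theta:\R^K\to\R^K$. Its state starts at $z_0$, follows $\Psi$ between events, and jumps from $z$ to $\Theta(z)$ at each event. This class contains \eqref{eq:Z} and every other linear time-invariant filter bank. As before, each event type $j$ drives its own copy $Z^j$.

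A control is \emph{filter-based} if, for each $t>0$, the action $a_t$ is almost surely a Borel function of $(X_s,Z_s)$ for some deterministic $s\le t$. This covers sampled feedback on any grid, as well as continuous-time feedback.

Fix $\bar\mu>0$ and an envelope with $0<\varphi_-\le\varphi\le\varphi_+<\infty$. For $K\ge2$, $0<\epsilon\le\varphi_-/(2K)$ and $\omega>0$, consider the model with $m=2$, $A=[-1,1]$ and
\begin{equation}\label{eq:example}
\mu=\begin{pmatrix}\bar\mu\\0\end{pmatrix},\qquad
\Phi(s,u)=\begin{pmatrix}(1-\frac1K)\varphi(s)&0\\ \epsilon(1+u\cos\omega s)&0\end{pmatrix},\qquad
X=N^2,\qquad c=0,\qquad g(x)=x .
\end{equation}
Events of type 1 may be viewed as attacks and events of type 2 as losses. The kernel has envelope $\varphi$. Assumptions~\ref{ass:S}, \ref{ass:C} and \ref{ass:cont}, (B1) and (B2) hold with $r=1$ and with constants independent of $K$, $\epsilon$ and $\omega$.

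The lower bound rests on a dimension count: $K$ analytic functions cannot determine more than $K$ event times. A related obstruction to exact representation of set functions appears in \cite{Wagstaff}. We need a quantitative form.

\begin{lemma}\label{lem:osc}
Let $n>K$ be odd, let $O\subset\R^n$ be open and connected, and let $F:O\to\R^K$ be real-analytic. Fix $t$ and put $\Sigma(x)=\sum_{i=1}^n\cos\omega(t-x_i)$. For $0\le\varrho\in L^1(O)$, let
\[
R_\omega(\varrho)=\inf_f\int_O\bigl(|\Sigma|+f(F)\Sigma\bigr)\varrho\dd x,
\]
where $f$ runs over Borel maps $\R^K\to[-1,1]$. Then
\[
R_\omega(\varrho)\ge\frac1{10\sqrt n}\int_O\varrho\dd x-o(1)\qquad\text{as }\omega\to\infty,
\]
uniformly for $\varrho$ in compact subsets of $L^1(O)$.
\end{lemma}

\begin{proof}
Each $R_\omega$ is $2n$-Lipschitz on $L^1$, so it suffices to treat a fixed $\varrho$.

Let $k<n$ be the maximal rank of $DF$. At a point where it is attained, choose $k$ components $F'$ of $F$ with independent differentials. Complete them by coordinate functions to a map $\chi=(F',x_j,x'')$ with nonzero Jacobian there. By analyticity, the Jacobian is nonzero on an open set $O'$ of full measure in $O$. Near each point of $O'$, the map $\chi$ is a chart onto a box. In this chart $F$ depends only on the first $k$ coordinates, since its rank is at most $k$.

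Write $\xi=\cos\omega(t-x_j)$. If $\varrho$ is smooth and compactly supported in one chart, integration by parts in the chart coordinate $x_j$ gives $\sup_f|\int f(F)\xi\varrho\dd x|=O(1/\omega)$. Finite sums of such functions are dense in $L^1(O)$. So this supremum tends to zero for every integrable $\varrho$. Since $f(F)(\Sigma-\xi)\ge-|\Sigma-\xi|$, we obtain
\[
R_\omega(\varrho)\ge\int_O\bigl(|\Sigma|-|\Sigma-\xi|\bigr)\varrho\dd x-o(1).
\]
The bracket is a continuous periodic function of the phases $\omega(t-x_i)$. Approximate it uniformly by trigonometric polynomials and apply the Riemann--Lebesgue lemma. The integral converges to $(m_n-m_{n-1})\int\varrho$, where $m_n=\E|\xi_1+\dots+\xi_n|$ and the $\xi_i$ are cosines of independent uniform angles.

Let $\hat\xi(s)=\E\cos(s\xi_1)$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos sy)s^{-2}\dd s$ gives
\[
m_n-m_{n-1}=\frac2\pi\int_0^\infty\hat\xi(s)^{n-1}\,\frac{1-\hat\xi(s)}{s^2}\dd s .
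\]
The integrand is nonnegative because $n$ is odd. We have $1-\frac{s^2}4\le\hat\xi(s)\le1-\frac{s^2}4+\frac{s^4}{64}$, so for $s\le n^{-1/2}$ the integrand is at least $\frac34\cdot\frac{15}{64}$. Hence $m_n-m_{n-1}\ge1/(10\sqrt n)$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c_0>0$, depending only on $T,\bar\mu,\varphi_-,\varphi_+$, with the following property. Fix $K\ge2$, $0<\epsilon\le\varphi_-/(2K)$ and an analytic filter of dimension $K$. For all sufficiently large $\omega$, in the model \eqref{eq:example}:
\begin{itemize}
\item[(i)] every filter-based control satisfies $J(a)-V_0\ge c_0\,\epsilon K^{-9/2}P_K$;
\item[(ii)] under $a\equiv1$, every approximating system whose intensity is a Borel function of $(t,\tilde X_{t-},\tilde Z_{t-})$ satisfies $\Prob(\tau\le T)\ge c_0\,\epsilon K^{-9/2}P_K$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $n$ be the odd element of $\{K+1,K+2\}$. The process $N^1$ is uncontrolled and does not depend on $\omega$. Let $T_i$ be its event times, and put $\Sigma_t=\sum_{T_i<t}\cos\omega(t-T_i)$. The constant $c_0$ may decrease from line to line.

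\paragraph{Step 1: information lost after $n$ events.}
Define
\[
\iota_\omega(t)=\inf_{s\le t,\ f}\E\bigl[|\Sigma_t|+f(Z^1_s)\Sigma_t;\ N^1_t=n\bigr],
\]
where $f:\R^K\to[-1,1]$ is Borel. Let $\varrho$ be the sub-probability density of $(T_1,\dots,T_n)$ on $\{N^1_t=n\}$. It is defined on $O=\{0<x_1<\dots<x_n<t\}$. Let $\varrho_{k,s}$ be its restriction to the set where exactly $k$ coordinates are at most $s$. On that set $Z^1_s=\Psi_s(F_k(x))$, where
\[
F_0=z_0,\qquad F_k(x)=\Psi_{-x_k}\circ\Theta\circ\Psi_{x_k}\bigl(F_{k-1}(x)\bigr).
\]
Each $F_k$ is analytic on $O$ and does not depend on $s$. The family $\{\varrho_{k,s}:0\le s\le t\}$ is compact in $L^1(O)$. Apply Lemma~\ref{lem:osc} for $k=0,\dots,n$ and sum:
\[
\liminf_{\omega\to\infty}\iota_\omega(t)\ge\frac{\Prob(N^1_t=n)}{10\sqrt n}.
\]
Therefore, for all large $\omega$, every measurable function $h\ge\iota_\omega$ satisfies
\begin{equation}\label{eq:fatou}
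\int_0^Th(t)\dd t\ge\frac1{20\sqrt n}\int_0^T\Prob(N^1_t=n)\dd t .
\end{equation}
Indeed, the right-hand side is positive, so a sequence of counterexamples with $\omega\to\infty$ would contradict Fatou's lemma.

\paragraph{Step 2: time spent at $n$ events.}
On $\{\bar N_t=k\}$, the ordered event times of $\bar N$ have density
\[
\prod_{i=1}^k\Bigl(\bar\mu+\sum_{l<i}\varphi(x_i-x_l)\Bigr)\exp\Bigl(-\bar\mu t-\sum_{i=1}^k\int_0^{t-x_i}\varphi(s)\dd s\Bigr).
\]
The same formula holds for $N^1$ with the kernel $(1-1/K)\varphi$. Since $(1-1/K)^n\ge\frac1{16}$, we get $\Prob(N^1_t=n)\ge\frac1{16}\Prob(\bar N_t=n)$. By compensation,
\[
P_{n+1}=\E\int_0^T\bar\lambda_t\one_{\{\bar N_{t-}=n\}}\dd t\le(\bar\mu+n\varphi_+)\int_0^T\Prob(\bar N_t=n)\dd t .
\]
Inserting one more event multiplies the density by at least $\bar\mu e^{-T\varphi_+}$. Hence
\[
(i+1)\,\Prob(\bar N_T=i+1)\ge\bar\mu Te^{-T\varphi_+}\,\Prob(\bar N_T=i).
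\]
Sum over $i\ge k$ and use Lemma~\ref{lem:tail}(ii), with $\alpha=4\varphi_+$, to obtain $P_{k+1}\ge c_0P_k/(k+2)$. As $n+1\le K+3$, it follows that $P_{n+1}\ge c_0K^{-3}P_K$. So the right-hand side of \eqref{eq:fatou} is at least $c_0K^{-9/2}P_K$.

\paragraph{Step 3: the optimality gap.}
We have $J(a)=\epsilon\,\E\int_0^T(N^1_{t-}+a_t\Sigma_t)\dd t$. The control $-\operatorname{sgn}\Sigma_t$ is thus optimal, and
\[
J(a)-V_0=\epsilon\,\E\int_0^T\bigl(|\Sigma_t|+a_t\Sigma_t\bigr)\dd t,
\]
with a nonnegative integrand. Let $\Omega_0$ be the event that $\Pi^2$ has no atom in $(0,T]\times[0,2\varphi_-]$. It is independent of $N^1$ and has probability $e^{-2T\varphi_-}$. While $N^1_{t-}\le n$, we have $\lambda^2_t\le2\epsilon n\le2\varphi_-$. So on $\Omega_0\cap\{N^1_t=n\}$ there is no event of type 2 up to time $t$. On this event, a filter-based action has the form $f(Z^1_s)$. Hence $\E[|\Sigma_t|+a_t\Sigma_t]\ge\Prob(\Omega_0)\,\iota_\omega(t)$, and Steps 1 and 2 give (i).

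\paragraph{Step 4: the intensity.}
On $\Omega_0\cap\{N^1_{t-}=n,\ t\le\tau\}$ we have
\[
\lambda^2_t=\epsilon(n+\Sigma_t),\qquad\tilde\lambda^2_t=\epsilon\bigl(n+H(t,Z^1_{t-})\bigr)
\]
for a Borel function $H$. Let $H_t$ be the projection of $H(t,Z^1_{t-})$ onto $[-n,n]$. Then
\[
D_t=\epsilon\,\one_{\Omega_0}\one_{\{N^1_{t-}=n\}}|\Sigma_t-H_t|
\]
satisfies the conditions of \eqref{eq:reverse} with $B=2\varphi_-$. Since $2|\Sigma_t-H_t|\ge|\Sigma_t|-\operatorname{sgn}(H_t)\Sigma_t$, we have $\E[D_t]\ge\frac\epsilon2\Prob(\Omega_0)\,\iota_\omega(t)$. Steps 1 and 2 now give (ii).
\end{proof}

\begin{remark}[Matching of the bounds]
Take $\epsilon=\varphi_-/(2K)$ and $\Phi_K=0$. For the filters \eqref{eq:Z}, Theorems~\ref{thm:feedback} and \ref{thm:lower} give
\[
c_0K^{-11/2}P_K\le\sup_{\omega>0}\mathcal R_K\le CK^2P_K,
\]
and the lower bound holds for every analytic filter of dimension $K$. Next take $\varphi(s)=e^{-\beta s}$, and let $\Phi_K$ keep only the upper left entry of $\Phi$. We may then use $\varepsilon_K=2\epsilon$, so that $\delta_K=2T\epsilon$. For every admissible $\epsilon$ and all large $\omega$,
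\[
c_0K^{-9/2}\,\delta_KP_K\le\mathcal R_K\le CK^2\,\delta_KP_K .
\]
The same two-sided bounds hold for $\Err_1$ with $\ell=K$. These are worst-case statements in which the filter is chosen before the kernel, as it is in model-free learning.
\end{remark}

\subsection{Exponential, Erlang, and power-law kernels}

The test models of \cite[Section 5]{BMY} have clipped baselines and jump sizes, so (B1) and (B2) hold. Their intensities are unbounded and their jump sizes depend on the state, which places them outside \cite[Theorem 2.4]{KT}. Their kernels have the form $Q(u)\phi(s)$, with $Q$ bounded and $\phi$ analytic near $[0,T]$. The function $v^{-1}\phi(-\beta^{-1}\log v)$ is then analytic near $[e^{-\beta T},1]$. By Bernstein's theorem, polynomials of degree $K-1$ approximate it uniformly at a geometric rate. Substituting $v=e^{-\beta s}$ gives mixtures with $\delta_K\le C\rho^K$ for some $\rho<1$. For these mixtures, Theorem~\ref{thm:main} shows that the scheme of \cite{BMY} has error $O(\rho^K)$. For their quadratic costs, the value error of the $(K,K)$-system and the gap $\mathcal R_K$ are $O(K^3\rho^KP_K)$.

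\paragraph{Scope of the results.}
The factor $P_K$ becomes small only when $K$ exceeds the typical number of events on $[0,T]$. Below that level, the useful bound is $O(\delta_K)$. Decoding uses exact event times and exact arithmetic, and recovering roots from power sums is ill-conditioned. Theorem~\ref{thm:feedback} measures the information retained by the filters. It does not bound the network size or the training error.

\end{document}
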